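\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Sup}{\mathsf{S}}
\newcommand{\Inf}{\mathsf{I}}

\title{Worst-case generation in Wasserstein space:\\
discontinuous optimal maps and the exact price of continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Worst-case generation represents the least favorable distribution of a Wasserstein minimax problem as the image of the data under a transport map. The generators in use are continuous, and the guarantees that they reach the true worst case rest on concavity or a Polyak--{\L}ojasiewicz condition. We determine what these requirements cost for cross-entropy classification with an unrestricted classifier. When the classes have densities, the worst-case map is unique and injective for every penalty parameter $\gamma$, and its output has a density. But the map is discontinuous for separated classes at all small $\gamma$, and it can be discontinuous for two Gaussians. Our main result is that regularity can be restored at a price independent of the data and the dimension. For two classes, every classifier of finite robust risk can be replaced by one with a $1/\gamma$-smooth loss whose robust loss at level $\gamma$ is nowhere larger than that of the original at level $8\gamma$. The constant $8$ is optimal. For $K$ classes, $O(\log K)$ suffices. If only a continuous map is required and a constant factor in the risk is allowed, the sharp threshold is $4$. Finally, a convex program on $n$ samples per class learns the discontinuous optimal map at the minimax rate $n^{-1/d}$ in dimension $d\ge5$.
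\end{abstract}

\section{Introduction}

A stress test is useful only if the scenarios it produces are close to the most damaging ones. When the scenarios come from a trained generator, one needs to know whether the generator can represent the worst case and whether an algorithm can find it.

Wasserstein distributionally robust optimization (DRO) makes these questions precise. Cheng, Xie, Zhu and Zhu \cite{cheng}, building on \cite{xu}, write the worst-case distribution as the pushforward of a continuous reference distribution. They solve for the model and the transport map by gradient descent ascent (GDA), and fit a neural network to the map so that it applies to new samples. They anticipate that in many problems the optimal map is continuous, and their Polyak--{\L}ojasiewicz (PL) assumption makes it Lipschitz. This paper asks whether the optimal map is continuous, and how much robustness is lost by requiring that it be.

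\paragraph{The minimax problem}
We take the classification problem from the image experiments of \cite{cheng} and remove the parametric restriction on the model. Let $(X,Y)\sim P$ on $\R^d\times[K]$, $K\ge2$, with class weights $p_y>0$ and class distributions $P_y$ of finite second moment. A \emph{classifier} is a Borel map $f$ from $\R^d$ to the probability simplex on $[K]$. For $\gamma>0$ and $T=(T_y)$ with $T_y\in L^2(P_y)$, the problem is
\begin{equation}\label{eq:game}
\min_f\max_T\ L(f,T)=\sum_{y=1}^K p_y\,\E_{x\sim P_y}\Big[-\log f_y(T_y(x))-\frac1{2\gamma}\|T_y(x)-x\|^2\Big].
\end{equation}
A larger $\gamma$ means a stronger adversary. The maximization can be done sample by sample \cite{blanchet,sinha}, which gives the \emph{robust loss} and the \emph{robust risk}
\begin{equation}\label{eq:robust}
u_y^\gamma(f;x)=\sup_{v\in\R^d}\Big(-\log f_y(v)-\frac1{2\gamma}\|v-x\|^2\Big),
\qquad \phi_\gamma(f)=\E\,u_Y^\gamma(f;X).
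\end{equation}
We write $\phi_\gamma^*=\inf_f\phi_\gamma(f)$, which is at most $\log K$.

\paragraph{The small-$\gamma$ approach}
A real function $h$ is \emph{$\alpha$-weakly concave} if $h-\frac\alpha2\|\cdot\|^2$ is concave, and \emph{$\alpha$-weakly convex} if $-h$ is $\alpha$-weakly concave. It is \emph{$\alpha$-smooth} if its gradient is $\alpha$-Lipschitz. The supremum in \eqref{eq:robust} is a concave problem for the classifiers in
\begin{align*}
\calC_\gamma&=\{f:\ -\log f_y \text{ is $1/\gamma$-weakly concave for every } y\},\\
\calS_\gamma&=\{f:\ -\log f_y \text{ is $1/\gamma$-smooth for every } y\}\subset\calC_\gamma .
\end{align*}
Apart from the boundary case, $\calS_\gamma$ is the regime of Sinha, Namkoong and Duchi \cite{sinha}, and $\calC_\gamma$ is the small-$\gamma$ regime of \cite{cheng}. For a fixed model these conditions cap $\gamma$, so they are commonly read as allowing only weak adversaries \cite{cheng,brenier-at}. However, the learner chooses the model knowing $\gamma$. What matters is how the best classifier in $\calS_\gamma$ or $\calC_\gamma$ compares with the best classifier of any kind.

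\paragraph{Goal and contribution}
We describe the solution of \eqref{eq:game} for all $\gamma$ and make this comparison sharp.

\vspace{5pt}
a) \emph{The worst-case distribution has a density, but its map need not be continuous.} If the $P_y$ have densities, \eqref{eq:game} has a saddle point with unique injective maps, and the worst-case density obeys a bound with no dependence on $d$ or $\gamma$ (Theorem \ref{thm:saddle}). For separated classes and all small $\gamma$, each class is torn into at least $K$ pieces. Tearing also occurs for two spherical Gaussians (Theorem \ref{thm:tear}).

\vspace{5pt}
b) \emph{Regularity has an exact price.} For two classes, every $P$, every $d$ and every $\gamma$,
\begin{equation}\label{eq:main}
\phi^*_\gamma\ \le\ \inf_{f\in\calS_\gamma}\phi_\gamma(f)\ \le\ \phi^*_{8\gamma}.
\end{equation}
This is our main result (Theorem \ref{thm:price}). For $K$ classes it holds with $O(\log K)$ in place of $8$. No constant below $8$ works, even if the right side is multiplied by an arbitrary factor. With such a factor allowed, the threshold for having a continuous worst-case map, or for the PL assumption, is exactly $4$ (Theorem \ref{thm:sharp}).

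\vspace{5pt}
c) \emph{The discontinuous map can be learned.} A convex program on the training samples yields a generator for new samples. Its $L^1$ error is $O(n^{-1/d})$ for $d\ge5$, uniformly in $\gamma$ and $K$, and this rate is optimal (Theorem \ref{thm:sample}). This answers, for \eqref{eq:game}, the finite-sample question left open in \cite{cheng}.

\subsection{Related works}

\paragraph{Wasserstein minimax optimization}
Strong concavity of the inner problem is the basis of \cite{sinha}, and \cite{cheng} replaces it by a pointwise PL condition. Abdollahpoorrostam et al.\ \cite{brenier-at} argue that the concave regime sacrifices robustness, and they improve nonconcave attacks by enforcing cyclical monotonicity. These works do not bound the risk of the tractable classifiers against the unrestricted optimum. The nearest statement we know is that separated classes admit an accurate, locally Lipschitz classifier built from distance functions \cite{yang}. It concerns norm-bounded attacks and first derivatives.

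\paragraph{Unrestricted classifiers}
Duality and existence of equilibria are known in many forms: for robust hypothesis testing \cite{gao}, for cross-entropy under norm-bounded attacks \cite{bhagoji}, for binary surrogate losses \cite{frank}, and for multiclass problems through generalized barycenters \cite{gjk,gg}. The formulation in \cite{gg} includes cross-entropy, and we claim no novelty for the duality in Section \ref{sec:saddle}. Regular decision sets for the 0--1 loss are constructed in \cite{bungert}, and limit theorems appear in \cite{kimkwon}. To our knowledge, the density bound, the discontinuity and \eqref{eq:main} are new. The discontinuity contrasts with robust least-squares estimation, where a Gaussian reference has a Gaussian worst case \cite{nguyen}.

\paragraph{Regularization and optimal transport}
Our smoothing step is the Lasry--Lions regularization \cite{ll}, in its convex envelope form \cite{kk,azagra}. The added difficulty is that the $\log f_y$ must all be smooth while the $f_y$ sum to one. The density bound adapts the argument for barycenters in \cite{agueh}. The existence proof uses the geometry of mixture likelihoods \cite{lindsay}, and the splitting behind the discontinuity resembles the phase transitions of rate-distortion theory \cite{rose}. Section \ref{sec:sample} combines a stability estimate of the type in \cite{berman,linochetto} with the empirical process bound used in \cite{chizat}. Its lower bound follows the perturbation scheme of \cite{hutter}.

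\section{The saddle point and its transport map}\label{sec:saddle}

This section solves \eqref{eq:game} for every $\gamma$ and then shows that the optimal map can jump. Proofs for this and the later sections are collected in Appendix \ref{app:proofs}.

\subsection{Existence, uniqueness and density}

It is convenient to let the class probabilities sum to less than one.

\begin{definition}\label{def:pair}
A family $h=(h_y)$ of real functions on $\R^d$ is admissible if $\sum_y e^{-h_y}\le1$ and each $\psi_y(v):=\frac12\|v\|^2-\gamma h_y(v)$ is convex. Its contact set is $\Gamma=\{\sum_ye^{-h_y}=1\}$. An equilibrium pair consists of an admissible $h$ and a random vector $V$, defined jointly with $(X,Y)\sim P$, such that almost surely
\begin{equation}\label{eq:pair}
X\in\partial\psi_Y(V),\qquad \Pr(Y=y\mid V)=e^{-h_y(V)}\quad\text{for all }y.
\end{equation}
\end{definition}

The first condition says that $V$ maximizes $h_Y(v)-\frac1{2\gamma}\|v-X\|^2$. The second says that $e^{-h}$ is the Bayes classifier for the attacked data, and it forces $V\in\Gamma$.

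\begin{lemma}\label{lem:exist}
Every $P$ has an equilibrium pair, and every such pair satisfies $\E\|V-X\|^2\le2\gamma\log K$.
\end{lemma}

Both the regularity and the singularities of the solution come from the geometry of the contact set.

\begin{lemma}\label{lem:contact}
Let $h$ be admissible and $v\in\Gamma$. Each $\psi_y$ is differentiable at $v$. With $s_y=e^{-h_y(v)}$ and $x_y=\nabla\psi_y(v)$,
\begin{gather}
\sum_ys_yx_y=v,\qquad \sum_ys_y(x_y-v)(x_y-v)^T\preceq\gamma I,\label{eq:cov}\\
\sum_ys_y\big(\psi_y(v+e)-\psi_y(v)-x_y\cdot e\big)\le\tfrac12\|e\|^2\quad\text{for all }e\in\R^d.\label{eq:bregman}
\end{gather}
\end{lemma}

\begin{assumption}[Continuous reference]\label{ass:density}
Each $P_y$ has a density.
\end{assumption}

\begin{theorem}[Saddle point for all $\gamma$]\label{thm:saddle}
Under Assumption \ref{ass:density}, for every $\gamma>0$ there are a continuous positive classifier $f^*$ and maps $T^*$ such that
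\[
L(f^*,T)\le L(f^*,T^*)=\phi_\gamma(f^*)=\phi^*_\gamma\le L(f,T^*)\quad\text{for all }f,T.
\]

i) Up to null sets, $T^*$ is the unique maximizer of $L(f^*,\cdot)$ and of $\inf_fL(f,\cdot)$.

ii) For $x,x'$ in a set of full $P_y$-measure, with $v=T_y^*(x)$ and $v'=T_y^*(x')$,
\[
(v-v')\cdot(x-x')\ge\tfrac12\big(f_y^*(v)+f_y^*(v')\big)\|x-x'\|^2 .
\]

iii) The distributions $Q_y=(T^*_y)_\#P_y$ have densities and a common support. If the density of $P_y$ is at most $M_y$ for each $y$, then the density of $Q=\sum_yp_yQ_y$ is at most $\sum_yp_yM_y$.
\end{theorem}

Thus the min-max and max-min problems have the same value, and the optimal generator never merges samples of a class.

\subsection{Discontinuity of the optimal map}

By \eqref{eq:cov}, two classes can both be likely at an attacked point only if they arrive from sources within $O(\sqrt\gamma)$ of each other. When such sources are absent or scarce, the worst-case distribution avoids the decision boundary. Each class must still place mass on both sides of it.

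\begin{theorem}[Tearing]\label{thm:tear}
Let Assumption \ref{ass:density} hold.

i) Suppose the supports of the $P_y$ are pairwise at distance at least $D>0$, and $\gamma<\frac12D^2\min_yp_y$. Then the support of each $Q_y$ has at least $K$ connected components.

ii) Suppose $K=2$, $p_1=p_2$, $P_1=N(me_1,\sigma^2I_d)$ and $P_2=N(-me_1,\sigma^2I_d)$, where
\[
m\ge6\big(\sqrt\gamma+\sigma^2/\sqrt\gamma\big).
\]
Then each $Q_y$ vanishes on a slab around $\{v_1=0\}$ and has mass on both sides of it.

In both cases, if $\supp P_y$ is connected, no continuous map agrees $P_y$-almost everywhere with $T_y^*$.
\end{theorem}

\begin{remark}[Small $\gamma$ does not help]
If $f$ minimizes $\phi_\gamma$, then $L(f,T^*)=\phi_\gamma(f)$, so $T^*$ attains the supremum in \eqref{eq:robust} almost everywhere. The PL assumption would make $T^*$ Lipschitz \cite[Lemma 2.2]{cheng}. Hence, in these examples with connected supports, no optimal classifier satisfies it. In case i) this is so for all sufficiently small $\gamma$.
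\end{remark}

\section{The price of a continuous map}\label{sec:price}

We now measure the loss from restricting the learner to classifiers with a regular worst-case map. Assumption \ref{ass:density} is not needed in this section.

\subsection{Continuity forces concavity}

\begin{lemma}\label{lem:force}
Suppose each $P_y$ has full support and each $\log f_y$ is finite and $C^1$. If, for every $y$, a continuous map attains the supremum in \eqref{eq:robust} for $P_y$-almost every $x$, then $f\in\calC_\gamma$.
\end{lemma}

For data of full support, therefore, the PL assumption does not reach beyond $\calC_\gamma$, and neither does any other condition that gives a $C^1$ loss a continuous worst-case map.

\subsection{Smooth classifiers are nearly optimal}

\begin{theorem}[Price of smoothness]\label{thm:price}
Let $c_2=8$, and let $c_K=32(1+3\log K)$ for $K\ge3$. Fix any $d$ and $\gamma$, and any classifier $g$ such that each $u_y^{c_K\gamma}(g;\cdot)$ is finite at some point. Then there is $f\in\calS_\gamma$ with
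\[
u_y^\gamma(f;x)\le u_y^{c_K\gamma}(g;x)\qquad\text{for all }x\in\R^d,\ y\in[K].
\]
In particular, $\inf_{f\in\calS_\gamma}\phi_\gamma(f)\le\phi^*_{c_K\gamma}$ for every $P$.
\end{theorem}

The classifier $f$ depends only on $g$ and $\gamma$, and there is no additive error. For two classes it has the form $f_1=F(w)$, with an explicit link function $F$. The score $w$ is $1$-smooth and obeys a gradient bound that is strictest at the decision boundary. This bound is chosen so that it survives Lasry--Lions regularization.

\begin{remark}[Large $\gamma$ is compatible with tractability]
Apply the theorem at $2\gamma$. It gives $f\in\calS_{2\gamma}$ with $\phi_\gamma(f)\le\phi_{2c_K\gamma}(g)$. For this $f$, the ascent step $v\leftarrow x-\gamma\nabla\log f_y(v)$ is a $\frac12$-contraction. It converges linearly to the global worst case, and the worst-case map is $2$-Lipschitz, however large $\gamma$ is. Also, $\calC_\gamma$ is convex, because sums of log-convex functions are log-convex. So the game restricted to $\calC_\gamma$ is convex-concave, and its min-max value lies between $\phi_\gamma^*$ and $\phi^*_{c_K\gamma}$.
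\end{remark}

\begin{remark}[In terms of the radius]
The Lagrangian bound on the risk over a Wasserstein ball of radius $\delta$ is $\phi_\gamma(f)+\delta^2/(2\gamma)$. For $K=2$, Theorem \ref{thm:price} makes this at most $\phi_{8\gamma}(g)+(\sqrt8\,\delta)^2/(2\cdot8\gamma)$. Any such bound that holds for some classifier at radius $\sqrt8\,\delta$ can thus be certified at radius $\delta$, for a smooth classifier, by concave maximization.
\end{remark}

\subsection{Sharp thresholds}

\begin{theorem}[Thresholds $4$ and $8$]\label{thm:sharp}
Let $(\mathcal F,c^*)$ be either $(\calC_\gamma,4)$ or $(\calS_\gamma,8)$.

i) For every $c>c^*$ there is $C=C(c,K)$ such that, for all $d$, $\gamma$ and $P$,
\begin{equation}\label{eq:threshold}
\inf_{f\in\mathcal F}\phi_\gamma(f)\le C\,\phi^*_{c\gamma}.
\end{equation}
The infimum may be restricted to classifiers with smooth losses and strongly concave inner problems.

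ii) Let $K=2$. For every $0<c<c^*$ and all $C$, $d$ and $\gamma$, \eqref{eq:threshold} fails for some $P$ whose classes are finite Gaussian mixtures.
\end{theorem}

Part ii) shows that $c_2=8$ is optimal. The classifiers in part i) satisfy the PL assumption, and the distributions in part ii) have full support. By Lemma \ref{lem:force}, $4$ is then the exact threshold both for the PL assumption and for continuity of the worst-case map of a $C^1$ loss.

\section{Generation from finite samples}\label{sec:sample}

One can instead accept the discontinuity and estimate $T^*$ itself.

\begin{assumption}[Bounded densities]\label{ass:bounded}
Each $P_y$ is supported in $B_R=\{\|x\|\le R\}$ and has a density bounded by $M$.
\end{assumption}

\subsection{The generator}

Suppose the weights $p_y$ are known, and we observe $n$ independent samples from each class, listed as $(x_i,y_i)$. Solve
\begin{equation}\label{eq:program}
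\max_{a_i>0}\ \frac1n\sum_ip_{y_i}\log a_i
\quad\text{subject to}\quad
\sum_y\ \max_{i:\,y_i=y}a_ie^{-\|v-x_i\|^2/2\gamma}\le1\quad\text{for all }v.
\end{equation}
This is a convex program in $Kn$ variables. For $K=2$ it suffices to impose the constraint along the segment joining each pair of samples with opposite labels. With the optimal $a_i$, define
\[
\hat h_y(v)=\min_{i:\,y_i=y}\Big(\frac{\|v-x_i\|^2}{2\gamma}-\log a_i\Big),
\qquad
\hat T_y(x)\in\argmax_{v\in B_R}\Big(\hat h_y(v)-\frac{\|v-x\|^2}{2\gamma}\Big).
\]
The last objective is a minimum of affine functions of $v$. Generating from a new sample is therefore a concave maximization for every $\gamma$.

\subsection{Convergence rate}

The authors of \cite{cheng} suggest replacing their pointwise condition by one averaged over $P$. For quadratic growth, an averaged version holds with no structural condition on the loss.

\begin{lemma}\label{lem:growth}
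Under Assumption \ref{ass:bounded}, let $\ell$ be continuous on $B_R$, and let $J(T)=\E_{x\sim P_y}[\ell(T(x))-\frac1{2\gamma}\|T(x)-x\|^2]$. If $\hat T(x)$ maximizes the integrand over $B_R$ for every $x$, then every measurable $T:B_R\to B_R$ satisfies
\[
\|T-\hat T\|_{L^1(P_y)}^2\le4d^2M(2R)^d\,\gamma\,\big(J(\hat T)-J(T)\big).
\]
\end{lemma}

\begin{theorem}[Minimax rate]\label{thm:sample}
Under Assumption \ref{ass:bounded}, for $d\ge5$ and all $\gamma$ and $K$,
\[
\E\sum_yp_y\|\hat T_y-T_y^*\|_{L^1(P_y)}\le C(d,R,M)\,n^{-1/d}.
\]
Conversely, let $K=2$, $p_1=p_2$ and $n\ge\gamma^{-d/2}$. Every estimator has error at least $c(d)\,n^{-1/d}$, with $c(d)>0$, for some pair of densities on $[0,1]^d$ bounded by $2$.
\end{theorem}

\section{Discussion}

The concave regime is usually regarded as a limit on the strength of the adversary. For cross-entropy classification it is better regarded as a constraint on the model, whose cost is a rescaling of $\gamma$ that does not depend on the data or the dimension. Some cost is unavoidable, because the optimal map can tear. This leaves two consistent designs: a smooth classifier with a continuous generator, or an unrestricted classifier with a generator that can jump.

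Several questions remain. We do not know whether the factor $\log K$ in Theorem \ref{thm:price} is needed. For $\calC_\gamma$ with two classes and no multiplicative factor in the risk, we locate the best constant only in $[4,8]$. Theorem \ref{thm:price} constructs a function. It does not show that a given architecture represents that function or that GDA on network weights finds it. Finally, our proofs use the form of the cross-entropy loss, and we make no claim about regression.

\appendix

\section{Proofs}\label{app:proofs}

The change of variables $x\mapsto x/\sqrt\gamma$ reduces the statements of Sections \ref{sec:saddle} and \ref{sec:price} to $\gamma=1$. We assume $\gamma=1$ in their proofs.

\subsection{Auxiliary lemma}

For $a>0$ put
\[
\Sup_ah(x)=\sup_v\Big(h(v)-\frac{\|v-x\|^2}{2a}\Big),\qquad
\Inf_ah(v)=\inf_x\Big(h(x)+\frac{\|v-x\|^2}{2a}\Big).
\]
Then $\Inf_a\Inf_b=\Inf_{a+b}$, and $\Sup_ah\le u$ if and only if $h\le\Inf_au$. When finite, $\Inf_ah$ is $1/a$-weakly concave. We also use the standard fact that a function which is $\alpha$-weakly concave and $\beta$-weakly convex has a Lipschitz gradient, with $-\beta I\preceq\nabla^2h\preceq\alpha I$ almost everywhere.

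\begin{lemma}\label{lem:aux}
Let $h$ be $\alpha$-weakly concave.

i) If $h\ge0$, then $\sqrt{2h/\alpha}$ is $1$-Lipschitz, and $\|\nabla h\|^2\le2\alpha h$ wherever $\nabla h$ exists. If also $\alpha<1$, then $\Sup_1h\le h/(1-\alpha)$.

ii) If $h$ has a $1/b$-weakly convex minorant, then the largest such minorant $\hat h$ is $\alpha$-weakly concave, and $\Inf_bh\le\hat h\le h$.
\end{lemma}

\begin{proof}
i) At each $v$ there is $q$ with $0\le h(v+e)\le h(v)+q\cdot e+\frac\alpha2\|e\|^2$ for all $e$. Taking $e=-q/\alpha$ gives $\|q\|^2\le2\alpha h(v)$. Hence $\sqrt{h(v+e)}\le\sqrt{h(v)}+\sqrt{\alpha/2}\,\|e\|$. For $\alpha<1$ we get $\Sup_1h(v)\le h(v)+\|q\|^2/(2(1-\alpha))\le h(v)/(1-\alpha)$.

ii) The function $\hat h+\|\cdot\|^2/(2b)$ is the convex envelope of $h+\|\cdot\|^2/(2b)$. Therefore
\[
\hat h(v)=\inf\sum_i\lambda_i\Big(h(v+e_i)+\frac{\|e_i\|^2}{2b}\Big),
\]
where the infimum is over finite convex combinations with $\sum_i\lambda_ie_i=0$. Each sum is $\alpha$-weakly concave in $v$ and is at least $\Inf_bh(v)$.
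\end{proof}

\subsection{Proofs in Section \ref{sec:saddle}}

For an equilibrium pair $(h,V)$ and any Borel family $h'$ with $\sum_ye^{-h'_y}\le1$, Gibbs' inequality applied conditionally on $V$ gives
\begin{equation}\label{eq:gibbs}
\E\,h'_Y(V)\ge\E\,h_Y(V).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:exist}]
For any equilibrium pair, $h_Y(X)+\frac12\|V-X\|^2\le h_Y(V)$, because $V$ is a maximizer. Taking $h'\equiv\log K$ in \eqref{eq:gibbs} yields
\begin{equation}\label{eq:apriori}
\E\,h_Y(X)+\tfrac12\E\|V-X\|^2\le\log K .
\end{equation}
Since $h_y\ge0$, this proves the moment bound.

\vspace{2pt}
$\bullet$ Finitely supported $P$:
Let the atoms be $(x_i,y_i)$, $i\le N$, with masses $\pi_i>0$, and let $B$ be the convex hull of the $x_i$. For $v\in B$ and a set $I$ containing one index from each class, define $z(v,I)\in\R^N$ by $z_i=\mathbf 1_{i\in I}\,e^{-\|v-x_i\|^2/2}$. These vectors form a compact set. Let $\bar z$ maximize $\sum_i\pi_i\log z_i$ over its convex hull. All $\bar z_i$ are positive. Put $a_i=\pi_i/\bar z_i$. First-order optimality gives
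\[
a\cdot z(v,I)\le a\cdot\bar z=1\qquad\text{for all }v\in B\text{ and all }I.
\]
The same holds for $v\notin B$, since projecting onto $B$ decreases every distance $\|v-x_i\|$. Thus $e^{-h_y(v)}=\max_{i:y_i=y}a_ie^{-\|v-x_i\|^2/2}$ defines an admissible family.

Write $\bar z=\sum_j\lambda_jz(v_j,I_j)$ as a convex combination with $\lambda_j>0$. Then $a\cdot z(v_j,I_j)=1$ for every $j$, so each $i\in I_j$ attains the maximum defining $h_{y_i}(v_j)$. Give the pair $(i,j)$ probability $\lambda_ja_iz_i(v_j,I_j)$, and set $(X,Y,V)=(x_i,y_i,v_j)$. The index $i$ has probability $a_i\bar z_i=\pi_i$, and both conditions in \eqref{eq:pair} hold. For later use, note that
\begin{equation}\label{eq:finite}
V\in B,\qquad \E\big[h_Y(V)-\tfrac12\|V-X\|^2\big]=-\sum_i\pi_i\log a_i.
\end{equation}

\vspace{2pt}
$\bullet$ General $P$:
Choose finitely supported $P^k\to P$ weakly, with the same class weights and bounded second moments. Let $(h^k,V^k)$ be equilibrium pairs. Lemma \ref{lem:aux} i) gives $h_y^k(0)\le2h_y^k(x)+\|x\|^2$, so $h^k_y(0)$ is bounded by \eqref{eq:apriori}. The functions $\sqrt{h_y^k}$ are uniformly Lipschitz, and the laws of $(X^k,Y^k,V^k)$ are tight. Along a subsequence, $h^k$ converges locally uniformly to an admissible $h$, and the laws converge weakly. The conditions \eqref{eq:pair} can be written as
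\[
\psi_Y(w)\ge\psi_Y(V)+X\cdot(w-V)\ \text{ a.s.},\qquad
\E[\mathbf 1_{Y=y}\,\varphi(V)]=\E[e^{-h_y(V)}\varphi(V)],
\]
for all rational $w$ and all $\varphi\in C_c(\R^d)$. Both pass to the limit.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:contact}]
Take any $x_y\in\partial\psi_y(v)$, and let $b_y(e)=\psi_y(v+e)-\psi_y(v)-x_y\cdot e\ge0$. Admissibility at $v+e$ reads
\[
\sum_ys_y\exp\big((x_y-v)\cdot e+b_y(e)\big)\le e^{\|e\|^2/2}.
\]
Drop the $b_y$ and expand to second order at $e=0$, where equality holds. This gives \eqref{eq:cov}. Jensen's inequality in the same display then gives \eqref{eq:bregman}. In particular $0\le b_y(e)\le\|e\|^2/(2s_y)$, so $\psi_y$ is differentiable at $v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:saddle}]
Let $(h,V)$ be an equilibrium pair, and set $f_y^*=e^{-h_y}/\sum_ze^{-h_z}$. Then $-\log f_y^*\le h_y$, with equality on $\Gamma$. For every classifier $f$, by \eqref{eq:gibbs},
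\begin{align*}
\phi_1(f)&\ge\E\big[-\log f_Y(V)-\tfrac12\|V-X\|^2\big]\\
&\ge\E\big[h_Y(V)-\tfrac12\|V-X\|^2\big]=\E\,\Sup_1h_Y(X)\ge\phi_1(f^*).
\end{align*}
The maximizers in $\Sup_1h_y(x)$ are the subgradients at $x$ of the convex conjugate $\psi_y^*$. A convex function has at most one subgradient at Lebesgue-almost every point. Hence $V=T_Y^*(X)$ with $T_y^*=\nabla\psi_y^*$, and $T_y^*\in L^2(P_y)$ by Lemma \ref{lem:exist}. The display, together with $L(f^*,T)\le\phi_1(f^*)$, gives the saddle point inequalities.

i) If $L(f^*,T)=\phi_1^*$, then $T_Y(X)$ attains $\Sup_1h_Y(X)$ almost surely, so $T=T^*$. A maximizer $T$ of $\inf_fL(f,\cdot)$ has $L(f^*,T)\ge\phi_1^*$, so it also equals $T^*$.

ii) Let $v,v'\in\Gamma$, $x=\nabla\psi_y(v)$, $x'=\nabla\psi_y(v')$ and $s=f_y^*(v)$. By convexity and \eqref{eq:bregman},
\[
\psi_y(v')+x'\cdot(v+e-v')\le\psi_y(v+e)\le\psi_y(v)+x\cdot e+\frac{\|e\|^2}{2s}.
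\]
The choice $e=s(x'-x)$ gives $\psi_y(v)-\psi_y(v')-x'\cdot(v-v')\ge\frac s2\|x-x'\|^2$. Add the inequality with $v$ and $v'$ exchanged.

iii) By \eqref{eq:pair}, $p_yQ_y=f_y^*Q$. Since $f^*_y>0$, all the $Q_y$ have support $\supp Q\subset\Gamma$. By the proof of ii), $\nabla\psi_y$ is locally Lipschitz on $\Gamma$, so it maps null subsets of $\Gamma$ to null sets. As $X=\nabla\psi_Y(V)$, each $Q_y$ is absolutely continuous. Continuity also gives
\begin{equation}\label{eq:support}
\nabla\psi_y(v)\in\supp P_y\qquad\text{for all }v\in\supp Q\text{ and all }y.
\end{equation}

Let $q$ be the density of $Q$. By Alexandrov's theorem \cite[Theorem 14.25]{villani}, at almost every $v$ each $\psi_y$ has a second-order expansion with Hessian $A_y\succeq0$, and $\partial\psi_y(v+e)=x_y+A_ye+o(\|e\|)$. Take such a $v\in\Gamma$ that is a Lebesgue point of $q$ with $q(v)>0$. For closed balls $B$ shrinking to $v$,
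\[
Q_y(B)\le P_y(\partial\psi_y(B))\le M_y(\det A_y+o(1))\,|B|.
\]
Thus $s_yq(v)\le p_yM_y\det A_y$. Also $\sum_ys_yA_y\preceq I$ by \eqref{eq:bregman}. Concavity of $\log$ and of $\log\det$ gives
\[
\log q(v)\le\sum_ys_y\log\frac{p_yM_y}{s_y}+\sum_ys_y\log\det A_y\le\log\sum_yp_yM_y. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tear}]
i) Let $p=\min_yp_y$ and $E_y=\{v\in\supp Q:f_y^*(v)\ge p\}$. These sets are closed. They cover $\supp Q$ because $p\le1/K$, and each is nonempty because $\E f_y^*(V)=p_y\ge p$. Suppose $v\in E_y\cap E_z$ with $y\ne z$. By \eqref{eq:support}, $\|x_y-x_z\|\ge D$. Applying \eqref{eq:cov} in the direction of $x_y-x_z$ gives $1\ge pD^2/2$, contrary to the hypothesis. So the $E_y$ are disjoint, and $\supp Q$ has at least $K$ components.

ii) An equilibrium pair for the first coordinate extends to $\R^d$ by leaving the other coordinates unchanged. By uniqueness of $T^*$ we may therefore take $d=1$. Uniqueness also gives $T_2^*(x)=-T_1^*(-x)$. Hence $Q$ is symmetric, and $f_1^*(v)=f_2^*(-v)$ on $\supp Q$. It suffices to show $0\notin\supp Q$.

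Suppose $0\in\supp Q$. Then $s_1=s_2=\frac12$ there. By \eqref{eq:cov}, $a:=\psi_1'(0)=-\psi_2'(0)$ satisfies $|a|\le1$. Monotonicity of $\partial\psi_y$ shows that, up to null sets, $T_1^*(x)<0$ exactly when $x<a$, and $T_2^*(x)<0$ exactly when $x<-a$. Since $dQ_1/dQ_2=f_1^*/f_2^*\ge f_1^*$,
\begin{equation}\label{eq:balance}
P_1((-\infty,a))\ge\int_{x<-a}f_1^*(T_2^*(x))\,dP_2(x).
\end{equation}
We have $h_2(T_2^*(x))\ge h_2(x)$, and $\psi_1$ lies above its tangent at $0$. Therefore
\[
f_1^*(T_2^*(x))\ge1-e^{-h_2(x)}\ge e^{-h_1(x)}\ge\tfrac12e^{ax-x^2/2}.
\]
For $x=-a-s$ with $0\le s\le1$, the last expression is at least $\frac12e^{-4}$.

Let $\varphi$ be the $N(0,\sigma^2)$ density, $\lambda=(m-a)/\sigma^2>0$ and $b=\min(1,\sigma)$. The left side of \eqref{eq:balance} is at most $\varphi(m-a)/\lambda$. For $0\le s\le b$, the density of $P_2$ at $-a-s$ is at least $\varphi(m-a)e^{\lambda s-1/2}$. So \eqref{eq:balance} implies $1\ge\frac12e^{-9/2}(e^{\lambda b}-1)$, and hence $\lambda b<6$. But $m\ge6(1+\sigma^2)$ gives $\lambda\ge6+5/\sigma^2$. This implies $\lambda b\ge6$ both for $\sigma\ge1$ and for $\sigma<1$, a contradiction.

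Finally, if $T_y^*$ had a version continuous on a connected $\supp P_y$, then $\supp Q_y$ would be the closure of a connected set, and so connected.
\end{proof}

\subsection{Proofs in Section \ref{sec:price}}

\begin{proof}[Proof of Lemma \ref{lem:force}]
Let $\psi=\frac12\|\cdot\|^2+\log f_y$, and let $T$ be the continuous map. The point $T(x)$ minimizes $\psi(v)-x\cdot v$ for a dense set of $x$, and hence for all $x$. So $\nabla\psi\circ T$ is the identity, and $T$ is injective. Its image is open by invariance of domain. The image also equals the closed set $\{v:T(\nabla\psi(v))=v\}$. Thus $T$ is onto. Then $\psi$ has a supporting affine function at every point, so it is convex.
\end{proof}

The three upper bounds share the following notation. Given $c$ and $g$, let $u_y=u_y^c(g;\cdot)$, assumed finite at some point, and let $h_y=\Inf_cu_y$. Then $h_y$ is finite and $1/c$-weakly concave, and
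\begin{equation}\label{eq:setup}
-\log g_y\le h_y\le u_y,\qquad \sum_ye^{-h_y}\le1 .
\end{equation}
In particular $u_y>0$. By Lemma \ref{lem:aux} i), $r_y=\sqrt{2ch_y}$ is $1$-Lipschitz. Put $\underline h=\min_yh_y$. The sets $A_y=\{h_y=\underline h\}$ cover $\R^d$. The distance to an empty $A_y$ is taken to be $+\infty$.

For two classes we need a link function. For $w\in\R$ let
\[
G(w)=\sqrt{\tfrac94+2|w|},\qquad \xi(w)=|w|-G(w)+\tfrac32,\qquad
F(w)=\begin{cases}\frac12e^{-\xi(w)},&w\le0,\\ 1-\frac12e^{-\xi(w)},&w\ge0.\end{cases}
\]
Then $F$ is an increasing bijection onto $(0,1)$, and $F(-w)=1-F(w)$. Put $\chi=\log F$ and $t=\log\frac F{1-F}$. The function $t$ is odd.

\begin{lemma}\label{lem:link}
The function $\chi$ is $C^1$, and $\chi'+G^2|\chi''|\le1$ for $w\ne0$. Moreover $t'\ge\max(\frac12,1-\frac1G)$.
\end{lemma}

\begin{proof}
For $w<0$, $\chi'=1-1/G$ and $\chi''=-1/G^3$, so the first bound is an equality.

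For $w>0$, let $b=G-1\ge\frac12$ and $\kappa=1/(2e^\xi-1)\le1$. Then $\xi=\frac12(b^2-\frac14)$, $\xi'=b/G$, and
\[
\chi'=\frac{\kappa b}G,\qquad G^2\chi''=\frac\kappa G-\kappa(1+\kappa)b^2 .
\]
Both one-sided values of $\chi'$ at $0$ equal $\frac13$. We have $\chi'+G^2\chi''\le\kappa\le1$. The remaining inequality $\chi'-G^2\chi''\le1$ says that
\begin{equation}\label{eq:linkgoal}
\frac{b-1}{b+1}+b^2+\kappa b^2\le\frac1\kappa .
\end{equation}
Now $1/\kappa\ge1+2\xi+\xi^2=b^2+\frac34+\xi^2$. This gives $\kappa b^2\le b^2/(b^2+\frac34)\le b/\sqrt3$. Also $\frac{b-1}{b+1}\le\frac{b-1}2$ and $\xi^2\ge\xi-\frac14=\frac12b^2-\frac38$. So \eqref{eq:linkgoal} follows from
\[
\tfrac12b^2-\big(\tfrac12+\tfrac1{\sqrt3}\big)b+\tfrac78\ge0,
\]
which holds because the discriminant is negative.

For $w\ge0$, $t'=(1+\kappa)b/(b+1)\ge1-1/G$. This is at least $\frac12$ when $b\ge1$. When $b\le1$, we have $e^\xi\le e^{3/8}<\frac32$, so $\kappa>\frac12$ and $t'\ge\frac32\cdot\frac13$. Finally, $t'$ is even.
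\end{proof}

Let $\zeta(w)=\operatorname{sgn}(w)(G(w)-\frac32)$, so that $\zeta'=1/G$. Call a function $w:\R^d\to\R$ \emph{slow} if $\zeta\circ w$ is $1$-Lipschitz. For $C^1$ functions this means $\|\nabla w\|\le G(w)$. Negatives and finite-valued infima of slow functions are slow. Write $\pi_{a,x}(v)=a-\frac12\|v-x\|^2$.

\begin{lemma}\label{lem:slow}
i) Each $\pi_{a,x}$ has a smallest slow majorant $\omega_{a,x}$. It is $C^1$ and $1$-weakly convex.

ii) If $t(a)+t(a')\le\frac18\|x-x'\|^2$, then $\omega_{a,x}+\pi_{a',x'}\le0$ on $\R^d$.
\end{lemma}

\begin{proof}
i) If $a\le\frac98$, then $\|\nabla\pi_{a,x}\|^2=2a-2\pi_{a,x}\le G(\pi_{a,x})^2$, so $\omega_{a,x}=\pi_{a,x}$.

If $a>\frac98$, let $\rho_a=\sqrt{a+9/8}$, and set $\omega_{a,x}(v)=\omega(\|v-x\|)$, where
\[
\omega(\rho)=a-\tfrac12\rho^2\quad(\rho\le\rho_a),\qquad
\zeta(\omega(\rho))=2\rho_a-\tfrac32-\rho\quad(\rho\ge\rho_a).
\]
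The value $a-\frac12\rho_a^2$ is positive, and $G$ at that value equals $\rho_a$. So the two pieces match to first order. On the first piece $|\omega'|=\rho\le\rho_a\le G(\omega)$. On the second, $\omega'=-G(\omega)$ and $\omega''=\operatorname{sgn}\omega$. Thus $\omega_{a,x}$ is slow and $C^1$, and $\omega(\rho)+\frac12\rho^2$ is convex and nondecreasing. It follows that $\omega_{a,x}$ is $1$-weakly convex and lies above $\pi_{a,x}$. Beyond radius $\rho_a$, $\zeta\circ\omega_{a,x}$ decreases along each ray at the largest allowed rate. Hence every slow majorant of $\pi_{a,x}$ lies above $\omega_{a,x}$.

ii) Let $D=\|x-x'\|$. If $a+a'>0$, then $t(a)+t(a')=t(a)-t(-a')\ge\frac12(a+a')$. So in all cases $a+a'\le D^2/4$, which gives $\pi_{a,x}+\pi_{a',x'}\le0$. This is the claim when $a\le\frac98$. When $a'\le\frac98$, the function $-\pi_{a',x'}$ is a slow majorant of $\pi_{a,x}$, and the claim follows from i).

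Now let $a,a'>\frac98$. We have $t(a)\ge(\rho_a-\frac34)^2$. Indeed, this holds at $a=\frac98$ because $t'\ge\frac12$, and beyond that point
\[
t'(a)\ge1-\frac1{\sqrt2\,\rho_a}\ge1-\frac3{4\rho_a}=\frac{d}{da}\big(\rho_a-\tfrac34\big)^2 .
\]
Consequently
\[
D\ge\sqrt{8(t(a)+t(a'))}\ge2\sqrt{t(a)}+2\sqrt{t(a')}\ge\big(2\rho_a-\tfrac32\big)+\big(2\rho_{a'}-\tfrac32\big).
\]
By slowness, $\zeta(\omega_{a,x}(v))\le2\rho_a-\frac32-\|v-x\|$ for all $v$, and likewise for $(a',x')$. Adding the two bounds gives $\zeta\circ\omega_{a,x}+\zeta\circ\omega_{a',x'}\le0$. Since $\zeta$ is odd and increasing, $\omega_{a,x}+\omega_{a',x'}\le0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:price} for $K=2$]
Let $c=8$. Wherever $u_y(x)<\infty$, define $a_y(x)$ by $F(a_y(x))=e^{-u_y(x)}$. Only such points $x$ are used below.

\vspace{2pt}
$\bullet$ Pairwise constraint:
Take $x_1,x_2$ at distance $D$, and abbreviate $a_y=a_y(x_y)$. By \eqref{eq:robust}, $g_y(v)\ge F(a_y)e^{-\|v-x_y\|^2/16}$ for all $v$. Using $g_1+g_2=1$ at $x_1$ and at $x_2$, we get
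\[
F(a_2)e^{-D^2/16}\le1-F(a_1),\qquad F(a_1)e^{-D^2/16}\le1-F(a_2).
\]
Multiplying these gives $t(a_1)+t(a_2)\le D^2/8$.

\vspace{2pt}
$\bullet$ A smooth score:
Let $\overline w=\inf_x(-\omega_{a_2(x),x})$. By Lemma \ref{lem:slow} ii), $\overline w\ge\pi_{a_1(x'),x'}$ for every $x'$. So $\overline w$ is finite, slow and $1$-weakly concave. Let $w$ be its largest $1$-weakly convex minorant. By Lemma \ref{lem:aux} ii), $w$ is $1$-smooth. By construction,
\begin{equation}\label{eq:sandwich}
w\ge\pi_{a_1(x'),x'},\qquad -w\ge\pi_{a_2(x),x}\qquad\text{for all }x,x'.
\end{equation}

\vspace{2pt}
$\bullet$ The score is slow:
Fix $v$, and let $q=\nabla w(v)$, $x=v+q$ and $a=w(v)+\frac12\|q\|^2$. Weak convexity gives $\pi_{a,x}\le w$, with equality at $v$. Since $\overline w$ is a slow majorant of $\pi_{a,x}$, we have $\omega_{a,x}\le\overline w$. Since $\omega_{a,x}$ is $1$-weakly convex, maximality of $w$ gives
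\[
\pi_{a,x}\le\omega_{a,x}\le w .
\]
So $w$ and $\omega_{a,x}$ have the same value and gradient at $v$. Hence $\|\nabla w(v)\|\le G(w(v))$.

\vspace{2pt}
$\bullet$ The classifier:
Set $f_1=F(w)$ and $f_2=F(-w)$. The field $\nabla\log f_1=\chi'(w)\nabla w$ is locally Lipschitz. Its pointwise Lipschitz constant is at most $\chi'(w)+|\chi''(w)|\,\|\nabla w\|^2$, where at $w=0$ we take the larger one-sided value of $|\chi''|$. This is at most $1$ by slowness and Lemma \ref{lem:link}. The same holds for $f_2$, so $f\in\calS_1$. Finally, $0<\chi'\le1$ and \eqref{eq:sandwich} give
\[
\log f_y(v)\ge\chi\big(a_y(x)-\tfrac12\|v-x\|^2\big)\ge-u_y(x)-\tfrac12\|v-x\|^2 .
\]
This says that $u_y^1(f;x)\le u_y(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:price} for $K\ge3$]
Let $c=c_K$. Set $\tilde u_y=\min(u_y,2\log K)$ on $A_y$, and $\tilde u_y=u_y$ elsewhere. Then
\[
\tilde h_y:=\Inf_{c/8}\tilde u_y\ge\min\Big(h_y,\ 2\log K+\frac4c\dist(\cdot,A_y)^2\Big).
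\]
Both $r_y$ and $\min_zr_z$ are $1$-Lipschitz, and they agree on $A_y$. So $r_y\le\min_zr_z+2\dist(\cdot,A_y)$, which gives $h_y\le2\underline h+\frac4c\dist(\cdot,A_y)^2$. Where $\underline h\le\log K$, we conclude that $\tilde h_y\ge h_y$ for all $y$. Elsewhere $\tilde h_y\ge\log K$ for all $y$. In both cases $\sum_ye^{-\tilde h_y}\le1$.

Let $k_y$ be the largest $16/c$-weakly convex minorant of $\Inf_{c/16}\tilde u_y$. By Lemma \ref{lem:aux} ii), it is $16/c$-smooth, and $\tilde h_y\le k_y\le\Inf_{c/16}\tilde u_y\le\tilde u_y$. Since the $A_y$ cover $\R^d$, the sum $Z=\sum_ye^{-k_y}$ lies in $[K^{-2},1]$. Put $f_y=e^{-k_y}/Z$. As $c\ge16$, we have $-\log f_y\le k_y\le\Inf_1u_y$. This is the required bound on the robust loss.

Almost everywhere,
\begin{equation}\label{eq:logZ}
\nabla^2\log Z=-\sum_zf_z\nabla^2k_z+\operatorname{Cov}_{z\sim f}(\nabla k_z).
\end{equation}
Lemma \ref{lem:aux} i) gives $\|\nabla k_z\|^2\le32k_z/c$. Moreover $\sum_zf_zk_z=-\sum_zf_z\log f_z-\log Z\le3\log K$. Therefore $\|\nabla^2\log f_y\|\le\frac{32}c(1+3\log K)=1$.
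\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp} i)]
Choose $a>1$ and $b>0$ with $4(a+b)<c$, taking $b=a$ in the case of $\calS_1$. Fix $g$ with $\phi_c(g)<\infty$, and use the notation of \eqref{eq:setup}. All constants below depend only on $c$ and $K$.

\vspace{2pt}
$\bullet$ Construction:
Let $d_y=\min(r_y,\dist(\cdot,A_y))$. It is $1$-Lipschitz, and $d_y^2/(2a)$ is $1/a$-weakly concave. Let $k_y$ be the largest $1/b$-weakly convex minorant of $d_y^2/(2a)$. By Lemma \ref{lem:aux} ii) and the Lipschitz bound, $k_y$ is $1/a$-weakly concave and
\[
\frac{d_y^2}{2(a+b)}\le k_y\le\frac{d_y^2}{2a}.
\]
For $\delta\in(0,1)$ and $N>0$, let $\Theta(k)=\delta k+(1-\delta)(\sqrt k-\sqrt N)_+^2$. This function is convex and increasing. It satisfies $\Theta'+2k\Theta''\le1$, $\Theta(k)\le k$, and $\Theta(k)/k\to1$ as $k\to\infty$. Put
\[
H_y=\Theta(k_y),\qquad Z=\sum_ye^{-H_y},\qquad f_y=e^{-H_y}/Z.
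\]
Since $H_y=0$ on $A_y$, we have $1\le Z\le K$.

\vspace{2pt}
$\bullet$ Curvature:
Using $\|\nabla k_y\|^2\le2k_y/a$, we get $-I/b\preceq\nabla^2H_y\preceq I/a$. Let $\Lambda=\max(1,1/b)$. Then $\|\nabla^2H_y\|+\|\nabla H_y\|^2$ is at most $\Lambda+2H_y$ almost everywhere, and at most $\delta(\Lambda+2H_y)$ where $H_y<\delta N$. Formula \eqref{eq:logZ}, applied to $H$, gives
\[
\|\nabla^2\log Z\|\le K\delta\sup_{s\ge0}e^{-s}(\Lambda+2s)+K\sup_{s\ge\delta N}e^{-s}(\Lambda+2s).
\]
Fix $\alpha\in(1/a,1)$. Choose $\delta$ small and then $N$ large, so that the right side is at most $\alpha-1/a$. Then $-\log f_y=H_y+\log Z$ is smooth and $\alpha$-weakly concave. It is $\alpha$-smooth when $b=a$. By Lemma \ref{lem:aux} i), $u_y^1(f;x)\le-\log f_y(x)/(1-\alpha)$.

\vspace{2pt}
$\bullet$ Loss:
It remains to show $-\log f_y(x)\le Cu$, where $u=u_y(x)$. We always have $-\log f_y(x)\le cu+\log K$, so we may assume that $u$ is small. For $z\ne y$, \eqref{eq:setup} gives $e^{-h_z(x)}\le1-e^{-u}\le u$. Thus $h_z(x)\ge\log(1/u)>u\ge h_y(x)$, so $x\in A_y$ and $H_y(x)=0$. The function $r_z-r_y$ is $2$-Lipschitz and nonpositive on $A_z$. Hence
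\[
d_z(x)\ge\frac{r_z(x)-r_y(x)}2,\qquad
k_z(x)\ge\frac c{4(a+b)}\Big(\sqrt{\log(1/u)}-\sqrt u\Big)^2 .
\]
Since $c>4(a+b)$ and $\Theta(k)/k\to1$, we get $H_z(x)\ge\log(1/u)$ for all sufficiently small $u$. Then $-\log f_y(x)=\log Z(x)\le Ku$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp} ii)]
Fix $c'\in(c,c^*)$ and an integer $N$ with $(1+1/N)^2<c^*/c'$. Let $P^0$ put equal masses at the points $jDe_1$, $j=0,\dots,N+1$, with alternating labels. We let $D\to\infty$.

\vspace{2pt}
$\bullet$ An unrestricted classifier:
Let $\rho_y(v)$ be the distance from $v$ to the atoms of class $y$, so that $\rho_1+\rho_2\ge D$. Put $\eta=e^{-(D-1)^2/2c'}$. For large $D$,
\[
e^{-\rho_1^2/2c'}+e^{-\rho_2^2/2c'}\le1+\eta .
\]
This is immediate if $\min_y\rho_y\le1$. Otherwise the sum is at most $e^{-1/2c'}+e^{-D^2/8c'}\le1$. Normalizing the two terms gives a classifier $g$ with $-\log g_y\le\eta+\rho_y^2/(2c')$. Its robust loss at level $c'$ is at most $\eta$ at every atom.

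\vspace{2pt}
$\bullet$ Classifiers in $\calC_1$:
We work on the line $\R e_1$, and put $\beta=\sqrt{2\log2}$. At $D/2$, some class has probability at least $\frac12$. It is the wrong class at one of the atoms $0$ and $D$. By Lemma \ref{lem:aux} i), its probability at that atom is at least $\exp(-\frac12(D/2+\beta)^2)$.

\vspace{2pt}
$\bullet$ Classifiers in $\calS_1$:
Suppose the wrong class has probability below $\frac12$ at every atom. Then $f_1=\frac12$ at some point between each two consecutive atoms. Two successive such points are at distance at most $(1+1/N)D$. Let $h$ be the negative log-probability of the class that is wrong for the atom between them. At both endpoints, $h=\log2$ and $|h'|\le\beta$. The maximum of $h$ on this interval is interior, so $h'=0$ there. Its distance $\rho$ from the nearer endpoint is at most $(1+1/N)D/2$. Since $h'$ is $1$-Lipschitz,
\[
\max h\le\log2+\int_0^\rho\min(\beta+s,\rho-s)\,ds\le\log2+\tfrac14(\rho+\beta)^2 .
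\]
In all cases, then, some atom gives the wrong class probability at least $\exp(-(1+1/N)^2D^2/16-O(D))$.

\vspace{2pt}
$\bullet$ Comparison:
The loss at an atom is at least the probability of the wrong class there. By the choice of $c'$ and $N$, for either $\mathcal F$,
\[
\eta^{-1}\inf_{f\in\mathcal F}\E_{P^0}[-\log f_Y(X)]\to\infty .
\]
Obtain $P$ from $P^0$ by adding to $X$ an independent spherical Gaussian vector with second moment $\eta$. The inequality $\|v-x\|^2/c'\le\|v-x'\|^2/c+\|x-x'\|^2/(c'-c)$ shows that, under $P$,
\[
\phi_c^*\le\phi_c(g)\le\eta+\frac\eta{2(c'-c)}.
\]
For $f\in\mathcal F$, Lemma \ref{lem:aux} i) gives $\E_{P^0}[-\log f_Y(X)]\le2\,\E_P[-\log f_Y(X)]+\eta\le2\phi_1(f)+\eta$. Hence $\inf_{\mathcal F}\phi_1$ eventually exceeds $C\phi_c^*$.
\end{proof}

\subsection{Proofs in Section \ref{sec:sample}}

Here $\gamma$ is arbitrary.

\begin{proof}[Proof of Lemma \ref{lem:growth}]
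Let $\psi=\frac12\|\cdot\|^2-\gamma\ell$ and $\varphi(x)=\max_{v\in B_R}(x\cdot v-\psi(v))$. The function $\varphi$ is convex and $R$-Lipschitz on $\R^d$, and $\hat T(x)\in\partial\varphi(x)$. Put
\[
\epsilon(x)=\varphi(x)+\psi(T(x))-x\cdot T(x)\ge0,\qquad\text{so that}\qquad \E\,\epsilon=\gamma\big(J(\hat T)-J(T)\big).
\]
For every $e$ we have $\varphi(x+e)\ge\varphi(x)+T(x)\cdot e-\epsilon(x)$ and $\varphi(x-e)\ge\varphi(x)-\hat T(x)\cdot e$. Add these with $e=\pm re_j$, where $r>0$. This gives
\[
r\,\big|e_j\cdot(T(x)-\hat T(x))\big|\le\epsilon(x)+\varphi(x+re_j)+\varphi(x-re_j)-2\varphi(x).
\]
The second difference is nonnegative. Its integral along a line parallel to $e_j$ is $r^2$ times the total increase of $\partial_j\varphi$ on that line, which is at most $2Rr^2$. Its $P_y$-expectation is therefore at most $M(2R)^dr^2$. Summing over $j$ gives $\|T-\hat T\|_{L^1(P_y)}\le d\,(\E\,\epsilon/r+M(2R)^dr)$. Optimize over $r$.
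\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sample}]
$\bullet$ Upper bound:
Let $(h,V)$ be an equilibrium pair for $P$, so that $V=T_Y^*(X)$. By \eqref{eq:cov} and \eqref{eq:support}, $V\in B_R$. Define $u_y(x)=\max_{v\in B_R}(h_y(v)-\|v-x\|^2/2\gamma)$, and define $\hat u_y$ in the same way from $\hat h_y$. Let $P_n$ be the empirical distribution with class weights $p_y$. We write $Pu$ for $\E_P\,u_Y(X)$, and similarly for $P_n$.

Let $(h^0,V^0)$ and $a^0$ be the pair and weights constructed for $P_n$ in the proof of Lemma \ref{lem:exist}. Then $a^0$ is feasible for \eqref{eq:program}, and $V^0\in B_R$. Since $\hat u_{y_i}(x_i)\le-\log a_i$, we obtain from \eqref{eq:finite} and \eqref{eq:gibbs} that
\[
P_n\hat u\le-\frac1n\sum_ip_{y_i}\log a_i^0
=\E\Big[h_Y^0(V^0)-\frac{\|V^0-X\|^2}{2\gamma}\Big]
\le\E\Big[h_Y(V^0)-\frac{\|V^0-X\|^2}{2\gamma}\Big]\le P_nu .
\]
Now fix the sample, and let $J_y$ be the functional of Lemma \ref{lem:growth} with $\ell=\hat h_y$. By \eqref{eq:gibbs} with $h'=\hat h$, we have $\sum_yp_yJ_y(T_y^*)\ge Pu$. Thus
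\[
\gamma\sum_yp_y\big(J_y(\hat T_y)-J_y(T_y^*)\big)\le\gamma P(\hat u-u)\le\gamma(P-P_n)(\hat u-u).
\]
Each $\gamma(\hat u_y-u_y)$ is a difference of two convex $R$-Lipschitz functions. We use the following known bound \cite{chizat}, which follows from Bronshtein's entropy estimate and chaining. If $d\ge5$, $\mu$ is a distribution on $B_R$, and $\mu_n$ is the empirical distribution of $n$ samples, then
\[
\E\sup_\varphi|(\mu-\mu_n)\varphi|\le C_dR^2n^{-2/d},
\]
where $\varphi$ ranges over the convex $R$-Lipschitz functions on $B_R$. Lemma \ref{lem:growth} and Jensen's inequality now give the upper bound.

\vspace{2pt}
$\bullet$ Lower bound:
Divide $[0,1]^d$ into cubes of side $r=1/\lceil(4n)^{1/d}\rceil$, with lower corners $z_j$. Then $r^2\le\gamma$. Fix a nonzero $\beta\in C_c^\infty((0,1)^d)$ with $\int\beta=0$. For bits $\tau_j\in\{0,1\}$, set
\[
f_1(v)=\frac12+\frac{\kappa r^2}\gamma\sum_j\tau_j\,\beta\Big(\frac{v-z_j}r\Big),\qquad
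f_2=1-f_1,\qquad S_y(v)=v+\gamma\nabla\log f_y(v).
\]
Here $f_y=\frac12+O(\kappa)$ and $\nabla S_y=I+O(\kappa)$, with constants depending only on $\beta$. Fix $\kappa$ small. Then $S_y$ is the gradient of a strongly convex function and equals the identity near the boundary of each cube. So it maps each cube diffeomorphically onto itself.

Let $V$ be uniform on $[0,1]^d$, draw $Y$ from $f(V)$, and put $X=S_Y(V)$. Then $(-\log f,V)$ is an equilibrium pair, so $T_y^*=S_y^{-1}$. The classes have equal weights, and their densities lie in $[\frac12,2]$. Each cube has $P_y$-mass $r^d$, and the law within cube $j$ depends only on $\tau_j$. On that cube, $T_1^*$ is the identity if $\tau_j=0$, while $\int\|T_1^*(x)-x\|\,dx\ge c(d)r^{d+1}$ if $\tau_j=1$.

Choose the bits independently and uniformly. With probability at least $1-2nr^d\ge\frac12$, cube $j$ contains no sample, and then $\tau_j$ is still uniform given the data. By the triangle inequality, any estimator has expected error at least a constant times $r^{d+1}$ on that cube. Summing over the $r^{-d}$ cubes gives a constant times $r$, as claimed.
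\end{proof}

\end{document}
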